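# Generalized Nash equilibrium seeking for directed nonsmooth multi-cluster games at the optimal dimension-free rate of Lipschitz algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how fast a Lipschitz algorithm can find a variational generalized Nash equilibrium (GNE) of a multi-cluster game with nonsmooth payoffs, coupled nonsmooth inequality constraints, and a resource allocation constraint. Wei et al. gave a distributed proximal flow for these games, without a rate. A new flow is designed here. It uses the same proximal operators, its Lipschitz constant is bounded in time, and all graphs may be unbalanced strongly connected digraphs. Suppose that the game is strongly monotone and has KKT multipliers, and that the smooth gradients, the constraint functions, and the dependence of the subdifferentials on the opponents are Lipschitz. Then the distance to the GNE is $O(1/t)$ with a dimension-free bound, and $o(1/t)$ for each game. A discretization has rate $O(1/k)$. Conversely, no Lipschitz algorithm that accesses the nonsmooth payoffs through a bounded number of proximal calls per evaluation has a dimension-free bound of better order. The earlier flow has no uniform bound $o(t^{-1/2})$, even for planar decisions.**

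***Index Terms*—Distributed algorithms, Proximal operator, Multi-cluster games, Directed graphs, Convergence rate, Lower bounds**

## I. Introduction

In a multi-cluster game, the players of a cluster cooperate on a common decision while the clusters compete. If payoffs and constraints are nonsmooth, subgradient dynamics are discontinuous and may chatter. Wei, Zeng, Fang, Ding and Ding [1] removed the discontinuity by using proximal operators. Their Theorem 1 states that the resulting Lipschitz flow converges to a GNE when the leaders communicate over an unbalanced digraph and each cluster over an undirected graph. It gives no rate.

A continuous-time rate means little by itself, because rescaling time produces any rate. Rescaling also multiplies the Lipschitz constant, however, so it makes sense to ask for the best rate of a Lipschitz algorithm. For strongly monotone games and dimension-free bounds, this paper shows that the answer is $1/t$ in distance, that is, $1/t^2$ in squared distance.

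### A. Literature review

*1) Multi-Cluster Games:* Asymptotic convergence under coupled inequality constraints is proved in [2], [3]. Linear convergence over digraphs is known for smooth payoffs without coupled constraints [4]. For ordinary games with smooth nonlinear shared constraints, [5] proves convergence of a discrete-time primal-dual method. Under strong monotonicity and over undirected graphs, [6] obtains squared distance $O(1/k)$ after $k$ iterations. That is the best published rate we know for distributed GNE seeking with general nonlinear shared constraints.

*2) Communication Networks:* Unbalanced digraphs are handled in [1], [7] through the left eigenvector of the Laplacian. The accelerated methods of [8] for monotone inclusions use undirected graphs and bound residuals. For strongly convex optimization, squared distance $O(1/k^2)$ is known with a master node [9], and over digraphs with a growing number of communication rounds per iteration [10].

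*3) Nonsmooth Analysis:* The design below uses several known ideas. Decreasing the primal step while increasing the dual step accelerates centralized splitting methods [11]–[13]. Splitting along the consensus subspace is due to Spingarn [14], and estimating progress from points on the graph of an operator comes from projective splitting [15]. The correction term follows Tseng [16], and the filter is a form of dynamic average consensus [17].

The lower bound uses a chain of the kind found in [18], [19], an adversary for parallel queries in the spirit of [20], and the fact that Picard iteration is parallel in time, as exploited in [21]. In continuous time, [22] gives lower bounds for smooth problems under a time normalization. The recent paper [23] normalizes continuous-time rates and points out the lack of lower bounds for them.

### B. Contribution

(i) Under Assumption 1 with strong monotonicity, a distributed Lipschitz algorithm attains distance $O(1/t)$, and $o(1/t)$ for each game (Theorem 1). Unlike in [1], the inner-cluster graphs may be directed. Each player stores $O(q)$ numbers, where $q$ is the dimension of its decision. The algorithm needs a common clock and also transmits proximal outputs. Its discretization has squared distance $O(1/k^2)$ with two exchanges per iteration (Corollary 1). This doubles the exponent of [6], although the constraint models differ: those of [6] are smooth and need not be separable, while those here are separable, Lipschitz and nonsmooth.

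(ii) The order $1/t$ is optimal among dimension-free bounds for Lipschitz algorithms with proximal access, even centralized and time-varying ones of arbitrary state dimension (Theorem 2). Optimality is not claimed in a fixed dimension, or for the dependence on the graph.

(iii) The gain over [1] does not come only from a sharper analysis. On a family of planar games, the algorithm of [1] has no uniform bound $o(t^{-1/2})$ (Proposition 1).

Section II collects preliminaries and Section III states the game. Section IV presents the algorithm, which is analyzed in Section V. Section VI contains the lower bound and the comparison with [1]. Section VII concludes.

## II. Mathematical Preliminaries

Norms are Euclidean unless stated otherwise, $\mathbb B$ is the closed unit ball, and $[\cdot]_+$ is the entrywise positive part. The normal cone of the nonnegative orthant at $\omega$ is $\mathcal N(\omega)$.

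### A. Graph Theory

The Laplacian $L^\circ$ of a strongly connected digraph satisfies $L^\circ\mathbf 1=0$ and $h^TL^\circ=0$ for a positive vector $h$ with $\sum_i h_i=1$. As in [1], node $i$ knows $h_i$, which can be computed beforehand in a distributed way [24]. Node $i$ multiplies its incoming weights by $h_i$.

The resulting Laplacian $L=\operatorname{diag}(h)L^\circ$ is balanced: $L\mathbf 1=L^T\mathbf 1=0$. Its symmetric part is the Laplacian of a connected undirected graph, and so is positive definite on $\mathbf 1^\perp$. Laplacians without the mark $\circ$ have been balanced in this way.

### B. Proximal Operator

Let $f$ be proper, lower semicontinuous and convex. Then $p=\operatorname{prox}_f[y]$ if and only if $y-p\in\partial f(p)$, and $\operatorname{prox}_f$ is nonexpansive. If $\xi\in\partial f(p)$ and $y=p+s\xi$, then

$$p=\operatorname{prox}_{sf}[y]=\operatorname{prox}_{s'f}[y+(s'-s)\xi]. \tag{1}$$

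Hence $\operatorname{prox}_{sf}[y]$ is continuous in $s>0$. If $f$ is $K$-Lipschitz, it is $K$-Lipschitz in $s\ge0$.

## III. Problem Statement

The game is that of [1]. There are $n$ players, partitioned into clusters $\mathcal C_1,\dots,\mathcal C_m$ of at most $N$ players each. Cluster $j$ has a graph $\mathcal G_j$ and a leader $l_j$, who alone knows $r_j\in\mathbb R^q$. The leaders communicate over a graph $\mathcal G_0$.

Player $a\in\mathcal C_j$ has a decision $x_a\in\mathbb R^q$, a constraint function $g_a:\mathbb R^q\to\mathbb R$, and a payoff $f_a(x_a,x_{-j})=f_a^1+f_a^2$. Here $x_{-j}$ lists the decisions outside $\mathcal C_j$. The player receives the entries of $x_{-j}$ on which $f_a$ depends.

Let $E\subset\mathbb R^{nq}$ be the subspace of profiles that are constant on each cluster. Write $g(x)=\operatorname{col}(g_a(x_a))$, $G_j(x)=\sum_{a\in\mathcal C_j}g_a(x_a)$, $Rx=\operatorname{col}(x_{l_j})$ and $r=\operatorname{col}(r_j)$. Cluster $j$ minimizes $\sum_{a\in\mathcal C_j}f_a$ over its own decisions, subject to

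$$x\in\Omega=\Big\{x\in E:\ \sum_j x_{l_j}=\sum_j r_j,\ \ G_j(x)\le0\ \text{ for all }j\Big\}. \tag{2}$$

With derivatives taken in the first argument, put

$$F(x)=\operatorname{col}\big(\nabla f_a^1(x_a,x_{-j})\big),\qquad B(y;x)=\prod_a\partial f_a^2(y_a,x_{-j}),\qquad D(x)=F(x)+B(x;x).$$

*Definition 1:* A point $x^*\in\Omega$ is a *variational GNE* if some $d^*\in D(x^*)$ satisfies $\langle d^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

Such a point is a GNE by convexity [25], and it is the equilibrium sought in [1]. The KKT system asks for $x\in\Omega$, $\omega_j\ge0$ and $v\in\mathbb R^q$ with

$$0\in\sum_{a\in\mathcal C_j}\big(D_a(x)+\omega_j\partial g_a(x_a)\big)+v,\qquad \omega_jG_j(x)=0,\qquad j=1,\dots,m. \tag{3}$$

*Assumption 1:*

(1) In $x_a$, the function $f_a^1$ is convex and differentiable, and $f_a^2$ is proper, lower semicontinuous and convex. The map $F$ is $\ell_1$-Lipschitz, and for all $x,x',y$,
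$$B(y;x)\subset B(y;x')+\ell_2\|x-x'\|\,\mathbb B. \tag{4}$$

(2) Each $g_a$ is convex and $K$-Lipschitz.

(3) The digraphs $\mathcal G_0,\dots,\mathcal G_m$ are strongly connected.

(4) System (3) has a solution.

(5) There are $\mu,\nu\ge0$ such that, for all $x\in\mathbb R^{nq}$, $x'\in E$, $d\in D(x)$ and $d'\in D(x')$,
$$\langle d-d',x-x'\rangle\ge\mu\|x-x'\|^2-\nu\operatorname{dist}(x,E)^2. \tag{5}$$
If $\mu=0$, then $\ell_2=0$.

*Remark 1:* Condition (4) of the assumption holds if a variational GNE exists and some point of $\Omega$ satisfies all inequalities strictly. One has $\ell_2=0$ when each $f_a^2$ depends only on $x_a$, as in the example of [1].

Inequality (5) holds with $\nu=0$ if $D$ is $\mu$-strongly monotone. It also holds if $\ell_2=0$ and $F$ is $\mu_0$-strongly monotone only on $E$, by an estimate familiar from [26]. Indeed, split $x-x'=y+y^\perp$ with $y\in E$ and $y^\perp\in E^\perp$. The left side of (5) is at least $\mu_0\|y\|^2-2\ell_1\|y\|\|y^\perp\|-\ell_1\|y^\perp\|^2$. This gives $\mu=\mu_0/2$ and $\nu=\mu_0/2+\ell_1+2\ell_1^2/\mu_0$.

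*Remark 2:* The proof in [1] uses strong monotonicity of $F$, after its (28), and monotonicity of the nonsmooth part, before its (23). Together these give (5) with $\mu>0$. The assumption stated in [1] asks only for a monotone $D$ and strong convexity in a player's own decision. That reading is covered by $\mu=0$ when $\ell_2=0$. The merely monotone case with $\ell_2>0$ is not treated. The constants $\ell_1,\ell_2$ are additions to [1], and they make the vector field globally Lipschitz.

*Lemma 1:* Under Assumption 1, the profile $x$ in any solution of (3) is a variational GNE. If $\mu>0$, the variational GNE is unique.

*Proof:* Let $d\in D(x)$ realize (3). For $y\in\Omega$, the resource constraint and the convexity of $g_a$ give $\langle d,y-x\rangle\ge-\sum_j\omega_j(G_j(y)-G_j(x))\ge0$. Two variational GNEs satisfy $\langle d-d',x-x'\rangle\le0$, so they coincide by (5) if $\mu>0$. ∎

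## IV. GNE Seeking Algorithm Design

Player $a$ keeps its decision $x_a$, a second copy $z_a$ for the constraints, and a scalar $\omega_a$. Leader $l_j$ also keeps $v_j\in\mathbb R^q$. Stack these as $c=\operatorname{col}(x,z,\omega,v)$. Two further vectors, $b=\operatorname{col}(b^x,b^z,b^\omega,b^v)$ and $\eta$, have the same blocks and the same owners.

Let $L_j$ be the balanced Laplacian of $\mathcal G_j$, let $L=\operatorname{diag}(L_1,\dots,L_m)$, and put

$$\mathbf L=\operatorname{diag}\left(\begin{bmatrix}L+I&-I\\-I&I\end{bmatrix}\otimes I_q,\ \ L,\ \ L_0\otimes I_q\right). \tag{6}$$

The first block joins $z_a$ to $x_a$ by an undirected edge inside player $a$. The kernel $\mathcal S$ of $\mathbf L$ consists of the vectors with $x=z\in E$, with $\omega$ constant on clusters, and with $v_1=\dots=v_m$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$. By Section II-A, there is $\lambda\in(0,\|\mathbf L\|]$ such that

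$$\Pi\mathbf L=\mathbf L\Pi=0,\qquad \langle e,\mathbf Le\rangle\ge\lambda\|e\|^2\quad\text{for }e\in\mathcal S^\perp. \tag{7}$$

Let $J$ be the projector onto the last two blocks, and let $\bar J=I-J$. Both commute with $\mathbf L$ and $\Pi$.

The players compute $\hat c=\operatorname{col}(\hat x,\hat z,\hat\omega,\hat v)$ and a correction $\varepsilon$:

$$\begin{aligned}
\hat\omega&=[\omega+b^\omega+\alpha g(z)]_+,\qquad \hat v=v+b^v+\alpha(Rz-r),\\
\hat x_a&=\operatorname{prox}_{\tau f_a^2(\cdot,x_{-j})}\big[x_a+b^x_a-\tau F_a(x)\big],\\
\hat z_a&=\operatorname{prox}_{\alpha\hat\omega_ag_a}\big[z_a+b^z_a-\alpha(R^T\hat v)_a\big],\\
\varepsilon&=\operatorname{col}\big(\tau(F(\hat x)-F(x)),\ 0,\ \alpha(g(z)-g(\hat z)),\ \alpha R(z-\hat z)\big).
\end{aligned} \tag{8}$$

The algorithm is

$$\begin{aligned}
\dot c&=-\mathbf Lc+\gamma(\hat c-c-\varepsilon)-\kappa\tau Jc,\\
\dot b&=-\eta-\kappa\tau\bar Jb,\\
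\dot\eta&=\mathbf L(\gamma\hat c-\eta)-\kappa\tau\bar J\eta,
\end{aligned}\qquad\quad \tau(t)=\frac{\tau_0}{1+\kappa\tau_0t}, \tag{9}$$

with $b(0)=\eta(0)=0$ and $c(0)$ arbitrary. Note that $\dot\tau=-\kappa\tau^2$. The gains $\alpha,\gamma,\tau_0>0$ and $\kappa\ge0$ satisfy

$$\begin{gathered}4\alpha(K+1)\sqrt N\le1,\qquad 6\gamma\le\lambda,\qquad \kappa=\gamma\mu/32,\\
4\tau_0\ell_1\le1,\qquad16\tau_0\nu\le1,\qquad4\tau_0\ell_2^2\le\mu,\qquad20\tau_0\mu N\le1.\end{gathered} \tag{10}$$

*Remark 3:* One evaluation of (9) takes two exchanges. The first carries $c$. The second carries $\gamma\hat c-\eta$, together with the entries of $\hat x$ needed in $F(\hat x)$.

The blocks $Jc$ and $\bar Jb$ hold multipliers and subgradients multiplied by $\tau$. The leakage terms keep this scaling as $\tau$ decreases, so the effective dual step grows while every gain stays bounded. The filter $\eta$ compensates for the asymmetry of $\mathbf L$: its error is an exact derivative, which a change of variables removes in (12).

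## V. Convergence Result

Assumption 1 and (10) hold throughout this section.

*Lemma 2:* The right side of (9) is continuous in $t$ and globally Lipschitz in $(c,b,\eta)$, with a constant that depends only on $\|\mathbf L\|$. Hence (9) has a unique $C^1$ solution on $[0,\infty)$.

*Proof:* By (4), replacing $x$ by $x'$ inside the functions $f_a^2$ has the same effect on $\hat x$ as moving the argument of the proximal operator by at most $\tau\ell_2\|x-x'\|$. By (1), $\hat z$ is $\alpha K$-Lipschitz in $\hat\omega$, and $\hat x$ is continuous in $\tau$. Proximal operators are nonexpansive. Finally, (10) gives $\tau\ell_1,\tau\ell_2,\alpha K,\alpha\le1/4$ and $\gamma,\kappa\tau\le\|\mathbf L\|$. ∎

For $\omega\ge0$, write $\omega\,\partial g(z)=\prod_a\omega_a\partial g_a(z_a)$, and define

$$\mathcal T_\tau(c)=\tau D(x)\times\alpha\big(\omega\,\partial g(z)+R^Tv\big)\times\big(\mathcal N(\omega)-\alpha g(z)\big)\times\{\alpha(r-Rz)\}. \tag{11}$$

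The graph of $\mathcal T_1$ is closed, by (4) and the closedness of subdifferentials. For a pair $(c,b)$, define its *scaling* $c_\tau=(\bar J+\tau J)c$, $b_\tau=(\tau\bar J+J)b$. Then $b\in\mathcal T_1(c)$ if and only if $b_\tau\in\mathcal T_\tau(c_\tau)$. Let

$$\mathcal Z=\{(c,b)\in\mathcal S\times\mathcal S^\perp:\ b\in\mathcal T_1(c)\},\qquad \mathcal A(x)=\Big\{s\in\mathbb R^n:\ s\le-\alpha g(x),\ \sum_{a\in\mathcal C_j}s_a=0\ \text{ for all }j\Big\}.$$

*Lemma 3:* A vector $c^*\in\mathcal S$ belongs to a pair $(c^*,b^*)\in\mathcal Z$ if and only if $(x^*,\alpha\omega^*,\alpha v^*)$ solves (3). In that case $\mathcal A(x^*)$ is nonempty, compact and convex. The pair stays in $\mathcal Z$ when the $\omega$-block of $b^*$ is replaced by any element of $\mathcal A(x^*)$.

*Proof:* The condition $b\in\mathcal S^\perp$ says that $\sum_{a\in\mathcal C_j}(b_a^x+b_a^z)=0$ and $\sum_{a\in\mathcal C_j}b_a^\omega=0$ for each $j$, and that $\sum_jb_j^v=0$. By (11), some $b\in\mathcal T_1(c^*)$ meets these conditions exactly when the inclusion in (3) holds, $G_j(x^*)\in\mathcal N(\omega_j^*)$, and the resource constraint holds.

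The set $\mathcal A(x^*)$ is a polyhedron containing the $\omega$-block of $b^*$. It is bounded, since its elements are bounded above and have fixed sums. For $s\in\mathcal A(x^*)$, the vector $s+\alpha g(x^*)$ is nonpositive with cluster sums $\alpha G_j(x^*)$. It therefore vanishes on every cluster with $\omega_j^*>0$, and so lies in $\mathcal N(\omega^*)$. ∎

By (7) and the initial conditions, $b$ and $\eta$ stay in $\mathcal S^\perp$, on which $\mathbf L$ is invertible. Define $\psi\in\mathcal S^\perp$ by $\mathbf L\psi=\eta$, and put $\bar b=b-\psi$. Then (9) gives

$$\dot\psi=\gamma(I-\Pi)\hat c-\mathbf L\psi-\kappa\tau\bar J\psi,\qquad \dot{\bar b}=-\gamma(I-\Pi)\hat c-\kappa\tau\bar J\bar b. \tag{12}$$

The network no longer appears in the second equation. Set

$$\rho=c-\hat c,\qquad e=(I-\Pi)c,\qquad \hat b=b+\rho+\varepsilon,\qquad \sigma^2=\|\rho\|^2+\|e\|^2+\|\psi\|^2.$$

*Lemma 4:* One has $\|\varepsilon\|\le\|\rho\|/4$. The inclusion $\hat b\in\mathcal T_\tau(\hat c)$ holds up to an error of norm at most $\tau\ell_2\|\rho\|$ in the first block. For $(c^*,b^*)\in\mathcal Z$ and $\Delta=\|\hat x-x^*\|$,

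$$\Gamma:=\langle\hat c-c_\tau^*,\ \hat b-b_\tau^*\rangle\ge\tfrac12\mu\tau\Delta^2-\tfrac14\sigma^2. \tag{13}$$

*Proof:* The first claim follows from (10) and $\|\varepsilon\|^2\le\tau^2\ell_1^2\|x-\hat x\|^2+\alpha^2(K^2+1)\|z-\hat z\|^2$. The optimality conditions in (8) read

$$\begin{aligned}\hat b^x&\in\tau F(\hat x)+\tau B(\hat x;x),&\hat b^z&\in\alpha\big(\hat\omega\,\partial g(\hat z)+R^T\hat v\big),\\ \hat b^\omega&\in\mathcal N(\hat\omega)-\alpha g(\hat z),&\hat b^v&=\alpha(r-R\hat z).\end{aligned}$$

With (4), this proves the second claim.

Consider the last three blocks of $\Gamma$. The terms containing $R$ cancel, and the normal cone is monotone. By convexity, the subgradient terms contribute at least $\alpha\langle\hat\omega-\tau\omega^*,g(\hat z)-g(x^*)\rangle$, which cancels the remaining term of the $\omega$-block. So these blocks have a nonnegative sum.

For the first block, use (5) and $\operatorname{dist}(\hat x,E)\le\|\hat c-\Pi c\|=\|e-\rho\|\le\sqrt2\sigma$. This gives $\Gamma\ge\tau(\mu\Delta^2-2\nu\sigma^2-\ell_2\sigma\Delta)$. By (10), $2\tau\nu\le1/8$ and $\tau\ell_2\sigma\Delta\le\mu\tau\Delta^2/2+\sigma^2/8$. ∎

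To define the Lyapunov function, fix $(c^*,b^*)\in\mathcal Z$. At each time, replace the $\omega$-block of $b^*$ by the projection of $\bar b^\omega$ onto $\mathcal A(x^*)$, as Lemma 3 allows. With $\tilde c=c-c_\tau^*$ and $\tilde b=\bar b-b_\tau^*$, put

$$V=\tfrac12\big(\|\tilde c\|^2+\|\tilde b\|^2+\|\psi\|^2\big),\qquad \Theta=\|\bar J\tilde c\|^2+\|J\tilde b\|^2+\|J\psi\|^2. \tag{14}$$

The function $\frac12\operatorname{dist}(\cdot,\mathcal A(x^*))^2$ is $C^1$, and its gradient is the identity minus the projection. Hence $V$ may be differentiated as if that block of $b^*$ were constant.

The quantity $\Theta$ collects the errors that the leakage does not damp. It includes the slacks $J\tilde b$, in which the problem has no strong monotonicity. The next lemma controls them by a Hoffman-type bound [27].

*Lemma 5:*
$$\Theta\le8\Delta^2+73N\sigma^2. \tag{15}$$

*Proof:* The first two blocks of $\Pi c$ are equal. So each of $x-\hat x$, $z-\hat x$ and $\hat z-\hat x$ is a signed sum of at most four distinct blocks of $(\rho,e)$. Thus $x$, $z$ and $\hat z$ lie within $\Delta+2\sigma$ of $x^*$. Also, $\|\bar b-\hat b\|=\|\psi+\rho+\varepsilon\|\le2\sigma$.

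Since $\tilde b^v=\bar b^v-\hat b^v-\alpha R(\hat z-x^*)$, we have $\|\tilde b^v\|\le2\sigma+(\Delta+2\sigma)/4$.

For the $\omega$-block, restrict $\bar b^\omega+\alpha g(x^*)$ to cluster $j$ and call the result $s=s_+-s_-$, with positive and negative parts $s_\pm\ge0$. Its sum is $\alpha G_j(x^*)\le0$. Choose $\vartheta\in[0,1]$ with $(1-\vartheta)\|s_-\|_1=\|s_+\|_1$. Then $s'=-\vartheta s_-$ is nonpositive and has the same sum as $s$. Since $s_+$ has at most $N-1$ nonzero entries,

$$\|s-s'\|^2\le\|s_+\|^2+\|s_+\|_1^2\le N\|s_+\|^2.$$

Together with $\hat b^\omega\le-\alpha g(\hat z)$, this yields

$$\|\tilde b^\omega\|\le\sqrt N\,\big\|[\bar b^\omega+\alpha g(x^*)]_+\big\|\le\sqrt N\big(2\sigma+\alpha K(\Delta+2\sigma)\big)\le2\sqrt N\sigma+(\Delta+2\sigma)/4.$$

So the four blocks of $\bar J\tilde c$ and $J\tilde b$ each have norm at most $\Delta+3\sqrt N\sigma$. Therefore $\Theta\le4(\Delta+3\sqrt N\sigma)^2+\sigma^2$, which implies (15). ∎

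**Theorem 1:** Let Assumption 1 and (10) hold.

(1) The trajectory of (9) is bounded, and $x(t)$ converges to a variational GNE $x^*$.

(2) If $\mu>0$, then for every $(c^*,b^*)\in\mathcal Z$ and all $t\ge0$,

$$\|x(t)-x^*\|\le\frac{C_0}{1+\gamma\mu\tau_0t/32},\qquad C_0^2=\|c(0)-c^*_{\tau_0}\|^2+\|b^*_{\tau_0}\|^2. \tag{16}$$

Moreover, $t\|x(t)-x^*\|\to0$.

*Proof:* *Step 1: dissipation.* The scaled references satisfy $\dot c^*_\tau=-\kappa\tau Jc^*_\tau$ and $\dot b^*_\tau=-\kappa\tau\bar Jb^*_\tau$. Use (7), (9) and (12), together with $\tilde b,\psi\in\mathcal S^\perp$ and $c^*_\tau\in\mathcal S$, to get

$$\dot V=-\langle e,\mathbf Le\rangle-\gamma\langle\tilde c,\rho+\varepsilon\rangle-\gamma\langle\tilde b,\hat c-c^*_\tau\rangle+\gamma\langle\psi,e-\rho\rangle-\langle\psi,\mathbf L\psi\rangle-\kappa\tau(2V-\Theta).$$

Since $\tilde c=\hat c-c^*_\tau+\rho$ and $\hat b-b^*_\tau=\tilde b+\psi+\rho+\varepsilon$,

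$$\langle\tilde c,\rho+\varepsilon\rangle+\langle\tilde b,\hat c-c^*_\tau\rangle=\Gamma+\langle\rho,\rho+\varepsilon\rangle-\langle\psi,e-\rho\rangle.$$

Hence $\dot V+2\kappa\tau V=\Xi+\kappa\tau\Theta$, where

$$\Xi=-\gamma\Gamma-\gamma\langle\rho,\rho+\varepsilon\rangle+2\gamma\langle\psi,e-\rho\rangle-\langle e,\mathbf Le\rangle-\langle\psi,\mathbf L\psi\rangle. \tag{17}$$

We have $\langle\rho,\rho+\varepsilon\rangle\ge\frac34\|\rho\|^2$ and $2\langle\psi,e-\rho\rangle\le5\|\psi\|^2+\|e\|^2+\frac14\|\rho\|^2$. As $\lambda\ge6\gamma$, the last four terms of (17) sum to at most $-\gamma\sigma^2/2$. By (13), (15) and (10),

$$\Xi\le-\tfrac12\gamma\mu\tau\Delta^2-\tfrac14\gamma\sigma^2,\qquad \kappa\tau\Theta\le\tfrac14\gamma\mu\tau\Delta^2+\tfrac18\gamma\sigma^2. \tag{18}$$

Thus $W=V/\tau^2$ satisfies

$$\dot W=\frac{\dot V+2\kappa\tau V}{\tau^2}\le-\frac{\gamma\mu\Delta^2}{4\tau}-\frac{\gamma\sigma^2}{8\tau^2}. \tag{19}$$

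So $2V(t)\le C_0^2\tau(t)^2/\tau_0^2$ for every reference in $\mathcal Z$, and $\mathcal Z$ is nonempty by Lemma 3. This proves boundedness. If $\mu>0$, all references have the same $x^*$ by Lemma 1, and (16) follows.

*Step 2: the limit.* By (19), the product of $\tau$ and $(\mu\Delta^2+\sigma^2)/\tau^2$ is integrable, whereas $\int_0^\infty\tau\,dt=\infty$. So there are times $t_k\to\infty$ at which $(\mu\Delta^2+\sigma^2)/\tau^2\to0$.

Undo the scaling at these times, that is, divide the $J$-part of $c$-type vectors and the $\bar J$-part of $b$-type vectors by $\tau$. The unscaled pairs $(\Pi c,\bar b)$ are bounded, because $W$ is bounded and $\mathcal A(x^*)$ is compact. Along a subsequence they converge to some $(c^\infty,b^\infty)\in\mathcal S\times\mathcal S^\perp$. The unscaled pairs $(\hat c,\hat b)$ differ from them by $O(\sigma/\tau)$, so they have the same limit. By Lemma 4 and the closed graph of $\mathcal T_1$, this limit lies in $\mathcal Z$.

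Now take $(c^\infty,b^\infty)$ as the reference. Along the subsequence, $J\tilde c/\tau$, $\bar J\tilde b/\tau$ and $\psi/\tau$ tend to zero by construction. Also $\Delta/\tau\to0$. For $\mu>0$ this holds because $x^\infty=x^*$. For $\mu=0$ it holds because $\tau$ is constant and $\hat x(t_k)\to x^\infty$. Lemma 5 then gives $\Theta/\tau^2\to0$, so $W(t_k)\to0$.

Since $W$ is nonincreasing, $W(t)\to0$. Hence $\|x(t)-x^\infty\|=o(\tau(t))$, and $x^\infty$ is a variational GNE by Lemmas 1 and 3. ∎

The dimension enters (16) only through the norms of the initial error, the multipliers, the subgradients and the slacks. The same bound survives discretization.

*Corollary 1:* Let $\mu>0$, $0<\delta\le\gamma/(32\|\mathbf L\|^2)$ and $\tau_k=\tau_0/(1+\delta\kappa\tau_0k/3)$. In iteration $k$, take an Euler step of length $\delta$ for (9), with $\tau=\tau_k$ and without the three leakage terms. Then multiply $Jc$, $\bar Jb$ and $\bar J\eta$ by $\tau_{k+1}/\tau_k$. The iterates satisfy $\|x^k-x^*\|\le C_0/(1+\delta\kappa\tau_0k/3)$.

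*Proof:* Use the coordinates $(c,\bar b,\psi)$ and let primes denote values after the Euler step. By (9), (12) and $\gamma\le\|\mathbf L\|/6$, the step has norm at most $2\delta\|\mathbf L\|\sigma$. At fixed $\tau$, the function $V$ has a 1-Lipschitz gradient, its derivative along the step is $\delta\Xi$, and $\sqrt\Theta$ is 1-Lipschitz. Therefore

$$V'\le V+\delta\Xi+2\delta^2\|\mathbf L\|^2\sigma^2,\qquad \Theta'\le2\Theta+8\delta^2\|\mathbf L\|^2\sigma^2.$$

The multiplication leaves $\Theta'$ unchanged and scales all other errors by $\tau_{k+1}/\tau_k$. Hence $W_{k+1}=V'/\tau_k^2+\frac12\Theta'(\tau_{k+1}^{-2}-\tau_k^{-2})$. Since $\delta\kappa\tau_k\le1/2$, the last factor is at most $\delta\kappa/\tau_k$. By (18),

$$\tau_k^2(W_{k+1}-W_k)\le\delta\big(\Xi+\kappa\tau_k\Theta+4\delta\|\mathbf L\|^2\sigma^2\big)\le0.$$

The bound follows as in Step 1 above. ∎

*Remark 4:* The proof also covers the following variants.

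(a) If $\mu>0$, the conditions on $\tau_0$ in (10) hold for $\tau(t)$ after a finite time, and the proof can start there. So the rate $o(1/t)$ holds for every $\tau_0>0$, and $\ell_1,\ell_2,\nu$ need not be known.

(b) Suppose that $\ell_2=0$ and $F$ is strongly monotone on $E$. A player who cannot receive another cluster's decision may run a dummy member of that cluster, with zero payoff and zero constraint, and read its decision. If the enlarged graphs are strongly connected, Remark 1 and Theorem 1 apply. This covers partial-decision information.

(c) The inequalities may be summed over any partition of the players into strongly connected groups, including groups that cross clusters. Use these groups in (3), in the $\omega$-block of (6), and in the definitions of $\mathcal A$ and $N$.

## VI. Optimality and Comparison Results

### A. A lower bound for Lipschitz algorithms

Let $\mathcal P_q$ be the following class of games. There are two clusters with one player each, and

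$$r=0,\qquad g_a\equiv-1,\qquad f_a^1=\tfrac12\|x_a\|^2,\qquad f_a^2=\varphi_a(x_a),$$

where $\varphi_a:\mathbb R^q\to\mathbb R$ is convex, 1-Lipschitz, and has a minimizer in $\mathbb B$. The variational GNE is $(y^*,-y^*)$, where $y^*$ minimizes $\|y\|^2+\varphi_1(y)+\varphi_2(-y)$.

Assumption 1 holds with $\mu=\ell_1=1$ and $\ell_2=\nu=K=0$. Also $\|y^*\|\le1$, and the multiplier in (3) has norm at most 2. For a fixed graph and $c(0)=0$, (16) therefore gives an error at most $C_1/(1+t)$ on all the classes $\mathcal P_q$, with a single constant $C_1$.

*Definition 2:* A *Lipschitz algorithm with constants $(M,\Lambda,C)$* specifies, for each $q$, a finite-dimensional normed state space, an initial state $w_0$, and dynamics

$$\begin{aligned}P_i&=\operatorname{prox}_{s_i(t,w)\varphi_{a_i}}\big[Q_i(t,w,P_1,\dots,P_{i-1})\big],\qquad i=1,\dots,M,\\ \dot w&=\Phi(t,w,P_1,\dots,P_M),\end{aligned} \tag{20}$$

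with output $X(t,w)\in\mathbb R^q$. Here $a_i\in\{1,2\}$ and $s_i>0$. All these data are independent of $\varphi_1,\varphi_2$, and all maps are Borel. For every $q$ and $t$:

- the maps $Q_i,\Phi,X$ are $C$-Lipschitz in $(w,P)$ for the sum of the norms, and have norm at most $C$ at $(w_0,0)$;
- for each game in $\mathcal P_q$, the closed-loop field $\Phi_\varphi(t,w)$ is $\Lambda$-Lipschitz in $w$.

On $\mathcal P_q$, both (9) and the algorithm of [1], started from zero, have this form with $M=2$.

**Theorem 2:** For any $M,\Lambda,C$ there is $T_0$ with the following property. For every Lipschitz algorithm with these constants, every $T\ge T_0$ and all sufficiently large $q$, some game in $\mathcal P_q$ satisfies

$$\|X(T,w(T))-y^*\|\ge\frac1{25M\Lambda T}.$$

*Proof:* A trajectory makes a continuum of adaptive queries. We approximate it by $p=\lceil3\Lambda T\rceil$ Picard iterates, which need only $k=Mp$ adaptive rounds. Put $\theta=1/(8k^{3/2})$. Below, $o(1)$ refers to $q\to\infty$ with $T$ fixed.

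*Step 1: the game.* Distinct standard basis vectors $u_1,\dots,u_{2k}$ will be chosen in Step 2. Let $\chi_1=u_1$ and $\chi_i=(u_i-u_{i-1})/\sqrt2$ for $i\ge2$. The $\chi_i$ of equal parity are orthonormal.

For $1\le\iota\le2k$, let $H_1^\iota$ be the affine set defined by $\langle y,\chi_1\rangle=\theta$ and $\langle y,\chi_i\rangle=0$ for odd $i$ with $3\le i\le\iota$. Let $H_2^\iota$ be the subspace defined by $\langle y,\chi_i\rangle=0$ for even $i\le\iota$. Both sets meet $\mathbb B$. The functions $\varphi_a^\iota=\operatorname{dist}(\cdot,H_a^\iota)$ depend only on $u_1,\dots,u_\iota$. The game uses $\varphi_a=\varphi_a^{2k}$, and $\varphi_2$ is even.

Its solution is $y^*=\theta\sum_{i\le2k}u_i$. Indeed, this point lies in both sets, so $\partial\varphi_a(y^*)$ is the unit ball in the span of the $\chi_i$ of the corresponding parity. Moreover,

$$2y^*=4k\theta\chi_1+2\sqrt2\,\theta\sum_{i=2}^{2k}(2k-i+1)\chi_i.$$

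The squares of these coefficients sum to at most $8\theta^2(2k)^3=1$. Hence $0\in2y^*+\partial\varphi_1(y^*)+\partial\varphi_2(y^*)$.

For an affine set $H$, one has $\operatorname{prox}_{s\operatorname{dist}(\cdot,H)}[y]=y-\operatorname{Proj}_{s\mathbb B}(y-\operatorname{Proj}_Hy)$. Projections are nonexpansive, so for all $s>0$,

$$\big\|\operatorname{prox}_{s\varphi_a}[y]-\operatorname{prox}_{s\varphi_a^\iota}[y]\big\|^2\le\sum_{i>\iota,\ i\equiv a\ (\mathrm{mod}\ 2)}\langle y,\chi_i\rangle^2\le\sum_{j\ge\iota}\langle y,u_j\rangle^2. \tag{21}$$

*Step 2: the adversary.* Let $w^0(t)=w_0$. For $l=1,\dots,p$, perform the $M$ calls of (20) along the path $w^{l-1}$, and give the $i$th call the number $\iota=(l-1)M+i$. Its query path $y_\iota(t)$, $0\le t\le T$, is determined by the earlier answers. Choose $u_\iota$ among the unused basis vectors to minimize

$$\sum_{\iota'\le\iota}\int_0^T\langle y_{\iota'}(t),u\rangle^2dt.$$

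Answer the call with $\varphi_{a_i}^\iota$ in place of $\varphi_{a_i}$, and denote the answer by $\tilde P_i(t)$. After the $M$ calls, put

$$w^l(t)=w_0+\int_0^t\Phi\big(t',w^{l-1}(t'),\tilde P(t')\big)\,dt'.$$

Finally, choose $u_{k+1},\dots,u_{2k}$ in turn by the same rule. For these, the sum runs over all $k$ calls, and the term $\langle X(T,w^p(T)),u\rangle^2$ is added.

Every answer satisfies $\|\tilde P_i\|\le\|y_\iota\|+2$. By Definition 2 and induction over the calls, all query paths and the output are bounded independently of $q$. Summing over the basis shows that each chosen minimum is $O(1/(q-2k))$. Thus

$$\int_0^T\langle y_\iota,u_j\rangle^2dt=o(1)\quad(j\ge\iota),\qquad\langle X(T,w^p(T)),u_j\rangle=o(1)\quad(j>k). \tag{22}$$

*Step 3: comparison with the true trajectory.* Let $P_i(t)$ be the answers of the actual game at the state $w^{l-1}(t)$. They use the same steps $s_i$ as $\tilde P_i(t)$. By nonexpansiveness and (21),

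$$\|P_i-\tilde P_i\|\le C\sum_{i'<i}\|P_{i'}-\tilde P_{i'}\|+\Big(\sum_{j\ge\iota}\langle y_\iota,u_j\rangle^2\Big)^{1/2}.$$

By (22), these differences are $o(1)$ in $L^1[0,T]$. Hence there is $\delta_q=o(1)$ such that, for all $l\le p$ and $t\le T$,

$$\Big\|w^l(t)-w_0-\int_0^t\Phi_\varphi(t',w^{l-1}(t'))\,dt'\Big\|\le\delta_q.$$

Also $\|\Phi_\varphi(t,w_0)\|\le A$, where $A$ depends only on $M$ and $C$. Gronwall's inequality gives $\|w(t)-w_0\|\le(A/\Lambda)(e^{\Lambda t}-1)$. Induction on $l$ then yields

$$\|w(t)-w^l(t)\|\le\frac A\Lambda\sum_{i>l}\frac{(\Lambda t)^i}{i!}+\delta_qe^{\Lambda t}.$$

For $l=p$ and $t=T$, the sum is at most $2^{-p}e^{2\Lambda T}\le(e^2/8)^{\Lambda T}$.

Projecting onto $u_{k+1},\dots,u_{2k}$ and using (22) gives $\|X(T,w^p(T))-y^*\|\ge\theta\sqrt k-o(1)$. Since $\theta\sqrt k=1/(8k)$,

$$\|X(T,w(T))-y^*\|\ge\frac1{8M\lceil3\Lambda T\rceil}-\frac{CA}{\Lambda}\Big(\frac{e^2}8\Big)^{\Lambda T}-o(1).$$

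As $e^2<8$, the right side exceeds $1/(25M\Lambda T)$ once $T$, and then $q$, is large enough. ∎

The hard game and its dimension depend on $T$. There is thus no conflict with the rate $o(1/t)$ for each fixed game.

### B. Comparison with the algorithm of [1]

Take two clusters with one player each, and let $q=2$, $r=0$, $g_a\equiv-1$ and $\mathbf e=(0,1)^T$. Let $f_a^1=\frac12\|x_a-\mathbf e\|^2$. For $0<\vartheta<1$, let $f_a^2$ be the indicator of the line spanned by $u_a$, where $u_{1,2}=(\sqrt{1-\vartheta^2},\pm\vartheta)^T$.

Then $x^*=0$, and (3) holds with $v=\mathbf e$ and $\omega=0$. So Theorem 1 gives an $O(1/t)$ bound uniformly in $\vartheta$.

*Proposition 1:* Fix the graph and any positive gains in the algorithm of [1], and start it from zero. There is $c_1>0$ such that, for every $T>1$, the game with $\vartheta=T^{-1/2}$ has

$$S:=\max_{t\le T}\|x(t)\|+\int_0^T\|x(t)\|\,dt\ge c_1\sqrt T.$$

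Hence no bounded function of order $o(t^{-1/2})$ bounds its error on the whole family.

*Proof:* In the notation of [1], the variables $y$ and $\omega$ remain zero, $x_a=s_au_a$, and

$$\dot s_a=-\alpha_1s_a+\langle u_a,v_a+\alpha_1\mathbf e\rangle,\qquad \dot v_a=-\frac{x_a+\dot x_a}{h_a}-\alpha_5(L_0^\circ v)_a-\eta_a,\qquad\dot\eta_a=\alpha_5(L_0^\circ v)_a.$$

Since $\sum_ah_a\eta_a\equiv0$, the mean $\bar v=\sum_ah_av_a$ satisfies $\dot{\bar v}=-\sum_a(s_a+\dot s_a)u_a$. Therefore $|\langle\mathbf e,\bar v(t)\rangle|\le2\vartheta S$ on $[0,T]$.

Let $k_0=\alpha_5\operatorname{tr}L_0^\circ>0$ and $\xi=x_1/h_1-x_2/h_2$. The pair $(v_1-v_2+\xi,\ \eta_1-\eta_2)$ obeys a linear system with the Hurwitz matrix $\begin{bmatrix}-k_0&-1\\k_0&0\end{bmatrix}$ and input $((k_0-1)\xi,\,-k_0\xi)$. Hence

$$\int_0^T(v_1-v_2)\,dt=\frac{(\eta_1-\eta_2)(T)}{k_0}=O(S),$$

with a constant independent of $\vartheta$ and $T$. The same bound holds for $\int_0^T(v_a-\bar v)\,dt$.

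Now integrate $\dot s_1-\dot s_2$ over $[0,T]$ and use $u_1-u_2=2\vartheta\mathbf e$. This gives $2\vartheta T(\alpha_1-2\vartheta S)\le C_2S$, with $C_2$ independent of $\vartheta$ and $T$. For $\vartheta=T^{-1/2}$ it becomes $2\alpha_1\sqrt T\le(C_2+4)S$. ∎

## VII. Conclusion

For strongly monotone nonsmooth multi-cluster games satisfying Assumption 1, a distributed Lipschitz algorithm on unbalanced digraphs reaches distance $O(1/t)$ from the variational GNE. No Lipschitz algorithm with proximal access has a dimension-free bound of better order, and the algorithm of [1] has no uniform bound $o(t^{-1/2})$. The best rate in a fixed dimension, the optimal dependence on the graph, and switching unbalanced graphs are not settled here.
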